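# TWO MAJORITIES: A SHORT PROOF THAT EXPLORATION WITH CERTAINTY IS HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exploration with certainty, introduced in *Snapshot Entropy: Exploration with Coverage and Certainty* (Anonymous, 2026), asks for the largest pooled state entropy among policies whose snapshot entropy is at most $\varepsilon$. That paper shows that coming within $1/(3n)$ bits of the optimum is NP-hard in deterministic MDPs with $n$ states, for $\varepsilon\le 1/(1000\,e\,n^3)$. Its proof uses six lemmas, including an entropy perturbation bound, followed by a calculus estimate.

We prove the theorem with one averaging argument. Given a near-optimal policy on a Hamiltonian instance, we pair each time with a state so that each has conditional probability above one half given the other. One majority makes consecutive states adjacent, and the other makes all the states distinct. The proof uses no entropy inequality and covers the larger range $\varepsilon\le 1/(60n)$.

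## 1 INTRODUCTION

An exploring agent should visit many states, and one may also want its runs to agree with one another. Anonymous (2026), henceforth *the source*, measures these goals by observing the state $X$ at a random time $T$. Coverage is $H(X)$, and disagreement is the snapshot entropy $H(X\mid T)$. Theorem 6 of the source says that maximizing the first under a small budget on the second is intractable. We take it as the main theorem, since the other two theorems in the source's main text follow from standard chain-rule and likelihood-ratio calculations.

The task in the hardness proof is to extract a Hamiltonian path from a randomized policy. A natural attempt is to list a most likely state at each time, and a small example shows the two ways this can fail. An agent starts at a hub $h$, enters one of two absorbing rooms $L$ and $R$, and is observed at times $0,1,2$. If it chooses by a fair coin, then $(h,L,R)$ is a list of most likely states, but no run follows it: the time does not determine the state. If it always chooses $L$, the list is $(h,L,L)$, which has a repetition: the state does not determine the time.

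The two failures are symmetric. We exclude both at once by bounding $H(X\mid T)+H(T\mid X)$.

**Contributions.**

**C1. A rounding criterion.** If this sum is smaller than every time weight, the most likely states form a path without repetitions (Proposition 1).

**C2. A short proof of hardness.** The source's theorem follows at full strength, with a budget larger by a factor of order $n^2$ (Theorem 2). The only imported result is the NP-completeness of directed Hamiltonian cycle.

## 2 RELATED WORK

**The original proof.** The only earlier proof of the theorem that we know is the source's (its Sections B.7 and B.8). We keep its reduction, its rounding to majority states, its observation that consecutive majority states are adjacent, and its lower bound $1/(en)$ on the time weights. Our contribution is the argument that majority states exist and are distinct, which is where most of the original work lies.

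**Hardness in MDPs.** Encoding Hamiltonicity in an MDP is an established technique (Filar & Krass, 1994), and Feinberg (2000) uses it to prove hardness of constrained discounted problems. Mutti et al. (2022) prove hardness for single-trajectory entropy maximization. Akshay et al. (2026) and Krishna et al. (2026) prove inapproximability results for minimizing the entropy of time-indexed state distributions. These objectives differ from coverage under a snapshot budget, and we use none of these results.

**Entropy as a distance.** The sum $H(X\mid T)+H(T\mid X)$ is the information metric of Shannon (1953), also known as the Rokhlin metric or the variation of information (Meilă, 2003). That small conditional entropy permits accurate guessing is classical (Hellman & Raviv, 1970). Proposition 1 is an elementary two-sided instance of this principle, which we prove directly.

## 3 PROBLEM DEFINITION

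We follow the notation of the source. Logarithms are base 2, and $H(p)=-\sum_y p(y)\log p(y)$, with terms of probability zero omitted.

A finite MDP has $n$ states, a nonempty finite set of actions at each state, a transition law $P$, and an initial law $\rho$. It is *deterministic* when $\rho$ and all the laws $P(\cdot\mid s,a)$ are point masses. A policy $\pi$ chooses action $a$ in state $s$ at time $t$ with probability $\pi_t(a\mid s)$. Over a horizon $K\ge2$ it generates states $S_0,\dots,S_{K-1}$, with *state laws* $d_t(s)=\mathbb P(S_t=s)$.

For a discount $\gamma\in(0,1)$, the time weights and pooled law are

$$w_t=\frac{\gamma^t}{\sum_{j<K}\gamma^j}\quad(0\le t<K),\qquad \bar d=\sum_t w_td_t .$$

The *coverage* and *snapshot entropy* are

$$C(\pi)=H(\bar d),\qquad U(\pi)=\sum_t w_tH(d_t).$$

**Exploration with certainty.** For a budget $\varepsilon\ge0$, the optimal value is

$$\mathrm{OPT}_\varepsilon=\sup\{C(\pi):U(\pi)\le\varepsilon\}.$$

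As in the source, an algorithm returns a policy as a table of rational probabilities.

**Time given the state.** Draw $T\sim w$ independently of the run and put $X=S_T$. Then $d_t(s)$ is the probability of state $s$ given time $t$. When $\bar d(s)>0$, the probability of time $t$ given state $s$ is

$$q(t\mid s)=\frac{w_t\,d_t(s)}{\bar d(s)},\qquad\text{so that}\qquad\sum_t q(t\mid s)=1.\tag{1}$$

## 4 LIMITS OF CERTAINTY FROM TWO MAJORITIES

Complete proofs are in Section A.

**Rounding a policy to a path.** The first statement holds in every finite MDP.

**Proposition 1** (Two majorities)**.** *Suppose that a policy $\pi$ satisfies*

$$H(w)-C(\pi)+2U(\pi)<\min_t w_t.\tag{2}$$

*Then there are distinct states $s_0,\dots,s_{K-1}$ with $d_t(s_t)>1/2$ for every $t$. Moreover, $\mathbb P(S_t=s_t,\ S_{t+1}=s_{t+1})>0$ for every $t<K-1$.*

The left side of (2) equals $H(X\mid T)+H(T\mid X)$, the average of $-\log[d_t(s)\,q(t\mid s)]$. An average this small forces the product to exceed $1/2$ for some state at every time. Both factors are then majorities (Section A.1).

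**Intractability.** The next theorem contains Theorem 6 of the source, because $1/(1000\,e\,n^3)<1/(60n)$.

**Theorem 2** (Certain routes are hard to select)**.** *Fix any budgets $\varepsilon=\varepsilon_n$ with $0\le\varepsilon_n\le1/(60n)$. Suppose that a polynomial-time algorithm, given a deterministic MDP with $n\ge2$ states, horizon $K=n$ and discount $\gamma=1-1/n$, always returns a policy $\pi$ with*

$$U(\pi)\le\varepsilon\qquad\text{and}\qquad C(\pi)\ge\mathrm{OPT}_\varepsilon-\frac1{3n}.$$

*Then* $\mathrm P=\mathrm{NP}$.

Following a Hamiltonian path gives $U=0$ and $C=H(w)$. So whenever such a path exists, the returned policy satisfies (2), and its most likely states form a Hamiltonian path (Section A.2).

**What the argument removes.** The source first rounds the policy to a walk and then shows that the walk has too much entropy to repeat a state. This requires:

- a binary-entropy bound on the probability of leaving the walk (its Lemma 16);
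- a bound on the coverage lost in rounding, proved through Gibbs' inequality and a total-variation estimate (Lemma 12);
- a bound on the entropy cost of a repetition (Lemmas 9 and 14);
- a calculus estimate comparing these last two bounds.

Our proof never evaluates the entropy of the rounded walk, and needs none of these steps. Distinctness holds because one state cannot give a majority to two different times.

**Single-run coverage.** As a by-product, the law $q$ gives a run-by-run form of the source's Theorem 3. The original proof of that result is already short, and Theorem 2 does not depend on it.

**Proposition 3** (Coverage of each run)**.** *For a run $\tau$ of positive probability, let $m_\tau(s)=\sum_{t:S_t=s}w_t$. Then*

$$H(m_\tau)\ge\sum_t w_t\log\frac{d_t(S_t)}{\bar d(S_t)}.\tag{3}$$

*Moreover, $C-U\le\mathbb E\,H(m_\tau)\le C$, and a run visits at least $2^{C-U}$ distinct states in expectation.*

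Inequality (3) is the variational bound of Barber & Agakov (2003), applied within one run with $q$ as the decoder. A direct proof is in Section A.3.

## 5 CONCLUSION

On a Hamiltonian instance, a small snapshot budget lets the time identify the state, and near-optimal coverage then lets the state identify the time. Treating the two directions together reduces the hardness proof to an average and two majority arguments. The method needs a budget of order at most $1/n$, so it does not settle the source's question about budgets bounded away from zero.

## REFERENCES

S. Akshay, Raghav Goyal, Aditya Neeraje, and Piyush Srivastava. Entropy objectives in Markov decision processes. arXiv:2606.21726, 2026.

Anonymous. Snapshot entropy: Exploration with coverage and certainty. Under review at ICLR 2027, 2026.

David Barber and Felix Agakov. The IM algorithm: A variational approach to information maximization. In *Advances in Neural Information Processing Systems*, volume 16, 2003.

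Eugene A. Feinberg. Constrained discounted Markov decision processes and Hamiltonian cycles. *Mathematics of Operations Research*, 25(1):130–140, 2000.

Jerzy A. Filar and Dmitry Krass. Hamiltonian cycles and Markov chains. *Mathematics of Operations Research*, 19(1):223–237, 1994.

Martin E. Hellman and Josef Raviv. Probability of error, equivocation, and the Chernoff bound. *IEEE Transactions on Information Theory*, 16(4):368–372, 1970.

Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103. Plenum Press, 1972.

Shankaranarayanan Krishna, Durgam Latha, Dion Reji, and Ashutosh Trivedi. Stochastic games with distributional entropy objectives. arXiv:2611.18470, 2026.

Marina Meilă. Comparing clusterings by the variation of information. In *Learning Theory and Kernel Machines*. Springer, 2003.

Mirco Mutti, Riccardo De Santi, and Marcello Restelli. The importance of non-Markovianity in maximum state entropy exploration. In *Proceedings of the 39th International Conference on Machine Learning*, pp. 16223–16239, 2022.

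Claude E. Shannon. The lattice theory of information. *Transactions of the IRE Professional Group on Information Theory*, 1(1):105–107, 1953.

## A PROOFS OF THE RESULTS IN SECTION 4

Sections A.1 and A.2 together are the whole hardness proof.

### A.1 Proof of the rounding criterion (Proposition 1)

*Step 1: averaging.* For $d_t(s)>0$, equation (1) gives

$$\ell_t(s):=-\log\big[d_t(s)\,q(t\mid s)\big]=-\log w_t+\log\bar d(s)-2\log d_t(s).$$

This is nonnegative, since both factors in the bracket are probabilities. Averaging the three terms on the right gives

$$\sum_t w_t\sum_s d_t(s)\,\ell_t(s)=H(w)-C+2U.$$

If some time $t$ had $\ell_t(s)\ge1$ throughout the support of $d_t$, this sum would be at least $w_t$, contrary to (2). So every $t$ has a state $s_t$ with $d_t(s_t)\,q(t\mid s_t)>1/2$. Neither factor exceeds one, and hence

$$d_t(s_t)>\tfrac12\qquad\text{and}\qquad q(t\mid s_t)>\tfrac12 .$$

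*Step 2: the two majorities.* The events $\{S_t=s_t\}$ and $\{S_{t+1}=s_{t+1}\}$ each have probability above $1/2$, so their intersection has positive probability. If $s_i=s_j=s$ with $i\ne j$, then $q(i\mid s)+q(j\mid s)>1$, contrary to (1). So the states are distinct. □

### A.2 Proof of hardness (Theorem 2)

**Source problem.** Deciding whether a directed graph has a Hamiltonian cycle is NP-complete (Karp, 1972). So is deciding whether it has a Hamiltonian path from a given vertex $v_0$. To see this, split one vertex into a copy $v_0$ with its outgoing edges and a copy with its incoming edges. A Hamiltonian path from $v_0$ must end at the second copy, so these paths correspond to the original Hamiltonian cycles.

**Construction.** Let $(G,v_0)$ be an instance of the path problem with $n\ge2$ vertices. Form the deterministic MDP whose states are the vertices, whose initial state is $v_0$, and whose actions are to stay in place or follow an outgoing edge. Run the assumed algorithm to obtain $\pi$, and compute a most likely state at each time $0,\dots,n-1$. Accept exactly when this list is a Hamiltonian path of $G$ from $v_0$.

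This takes polynomial time. The laws $d_t$ are computed by forward propagation, and if $D$ is the product of the denominators in the policy table, then $D^t$ is a common denominator for $d_t$. By construction, no negative instance is accepted.

**Positive instances are accepted.** The weight $w_0$ is the largest of $n$ weights summing to one, so $w_0\ge1/n$. Also $\gamma^{-(n-1)}=(1+\frac1{n-1})^{n-1}<e$. Hence $w_t\ge w_0\gamma^{n-1}>1/(en)$ for all $t$.

Suppose that $G$ has a Hamiltonian path from $v_0$. The policy that follows it has $U=0$, and its pooled law is a relabeling of $w$. Thus $\mathrm{OPT}_\varepsilon\ge H(w)$. Since $e<30/11$, the returned policy satisfies

$$H(w)-C(\pi)+2U(\pi)\le\frac1{3n}+\frac2{60n}=\frac{11}{30n}<\frac1{en}<\min_tw_t .$$

Proposition 1 gives $n$ distinct states $s_0,\dots,s_{n-1}$ with $d_t(s_t)>1/2$. These are the unique most likely states, so they are the list we computed, and $s_0=v_0$. Each move from $s_t$ to $s_{t+1}$ has positive probability and changes the state, so it follows an edge of $G$. The list is therefore a Hamiltonian path from $v_0$, and we accept.

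We have decided an NP-complete problem in polynomial time, so $\mathrm P=\mathrm{NP}$. □

### A.3 Proof of the single-run bound (Proposition 3)

Fix the run and put $r_t=m_\tau(S_t)\,q(t\mid S_t)>0$. Summing over the visited states $s$ and using (1),

$$\sum_t r_t\le\sum_t\sum_s m_\tau(s)\,q(t\mid s)=1.$$

Concavity of the logarithm now gives

$$0\ge\log\sum_t r_t\ge\sum_t w_t\log\frac{r_t}{w_t}=-H(m_\tau)+\sum_t w_t\log\frac{d_t(S_t)}{\bar d(S_t)},$$

which is (3). The right side of (3) has expectation $C-U$, so $\mathbb E\,H(m_\tau)\ge C-U$. Since $\mathbb E\,m_\tau=\bar d$ and entropy is concave, $\mathbb E\,H(m_\tau)\le C$. Finally, the run visits $|\mathrm{supp}(m_\tau)|\ge2^{H(m_\tau)}$ states, and convexity gives $\mathbb E\,2^{H(m_\tau)}\ge2^{\mathbb E H(m_\tau)}\ge2^{C-U}$. □
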